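# The price of early feeding in a single-input model for biofuel production

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-substrate fed-batch model of Ghezzi and Piccoli, uptake follows Michaelis–Menten kinetics inhibited by ethanol, the volume grows at a constant rate, and the growth and ethanol fluxes are affine in the uptake rate. The obvious strategy is to supply all the substrate as early as possible. We ask how much ethanol this strategy can lose, in the worst case over kinetic constants, initial conditions, feed parameters and final times up to a given bound. We prove that it is always optimal if and only if one inequality between the four metabolic coefficients holds. Otherwise the worst ratio between the optimal production and that of early feeding is at most an explicit number $\rho$, and it equals $(\kappa+o(1))\log\rho$ as $\rho\to\infty$. The constant $\kappa>1/4$, numerically about $0.265$, is determined by a heteroclinic orbit of a planar Lotka–Volterra system.

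## 1 Introduction

A fed-batch fermentation has a limited amount of sugar and of time, and the operator must decide when to supply the sugar. If uptake increases with the sugar concentration, it is natural to feed at full rate from the start and then wait.

In several classical models this rule is optimal. Moreno [7] proved it for a minimal time problem with a monotone growth function. Bayen and Mairet [2] proved it for saturating kinetics with an inhibitory product, released in proportion to growth. When the substrate itself inhibits growth, singular arcs appear instead [2, 7, 8]. A survey of optimal and nearly optimal feeding policies can be found in [9].

Dynamic flux balance analysis [6] computes the growth rate and the product flux from a linear program describing the metabolism of the cell. It was applied to ethanol production in [4]. Ghezzi and Piccoli [3] formulated the resulting optimal control problem and studied it in a region where both outputs of the linear program are affine in the uptake rates. For one substrate they showed that optimal controls have no singular arcs. Their result does not say when the feed should be on, or how much depends on this choice.

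Two features distinguish their model from that of [2]. The culture is diluted at a constant rate, whatever the control. Moreover, the affine laws have constant terms, so ethanol need not be produced in proportion to growth. In this paper we ask *how much ethanol can be lost in this model by feeding as early as possible*. We have not found this question in the literature.

We fix the metabolic coefficients and a bound on the final time, and take the worst case over all other data. There is no loss exactly when the constant terms give no more ethanol per unit of biomass than the uptake terms do. Sufficiency of this condition is a standard monotonicity argument [1], and is the counterpart of the results in [2, 7]. Our contribution is its necessity and, mainly, the size of the loss. The loss factor is unbounded, it grows logarithmically in an explicit parameter $\rho$, and we find the sharp constant. Asymptotically, the worst case is attained by a control that withholds the substrate during the first half of the run.

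The paper is organized as follows. Section 2 introduces the model and the loss factor, and gives a first bound. Section 3 states the main theorem. The lower bounds are proved in Section 3.1 and the sharp upper bound in Section 3.2. Section 4 discusses the scope of the result.

## 2 Problem formulation

Let $V$ be the volume and $G,E,X$ the concentrations of glucose, ethanol and biomass. Set $g=VG$, $p=VE$, $m=VX$. The single-input system of [3, Section 3.1], under assumption (H1) of that paper, is

$$
\begin{cases}
\dot g=Fu-v_g\,m,\\
\dot p=(b\,v_g+\bar v)\,m,\\
\dot m=(a\,v_g+\bar\mu)\,m,\\
\dot V=F,
\end{cases}
\qquad
v_g=v_{\max}\,\frac{G}{k_g+G}\,\frac1{1+E/k_e}. \tag{1}
$$

The constants $a,b>0$ and $\bar\mu,\bar v\ge0$ come from the metabolic network, and we call them the *strain*. An *experiment* is a choice of

$$v_{\max},\,k_g,\,k_e,\,F,\,V_0,\,m_0>0,\qquad g_0,\,p_0\ge0,\qquad 0<\bar u\le t_f<\infty,$$

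where the subscript $0$ denotes initial values. A control is admissible if it is a measurable function $u:[0,t_f]\to[0,1]$ with $\int_0^{t_f}u=\bar u$. The aim is to maximize $p(t_f)$. Since $v_g$ is bounded and vanishes at $g=0$, trajectories exist for all times and stay nonnegative.

The *early feed* is $\hat u=\mathbf 1_{[0,\bar u]}$. Quantities computed along it carry a hat and are defined for all $t\ge0$. Given a strain and $T\in(0,\infty]$, the *price of early feeding* is

$$R=\sup\frac{p(t_f)}{\hat p(t_f)},$$

where the supremum is over all experiments with $t_f\le T$ and all admissible controls. Thus $R=1$ means that the early feed is optimal in every such experiment. We compare $R$ with

$$\rho=\min\Big\{\frac{a\bar v}{b\bar\mu},\ 1+\frac{a\bar v}{b}\,T\Big\}.$$

We set $\rho=0$ if $\bar v=0$, and read the first entry as $+\infty$ if $\bar\mu=0<\bar v$. Then $\rho>1$ if and only if $a\bar v>b\bar\mu$.

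Whenever $\rho>1$ we use normalized units. Measure time in units of $t_*=b/(a\bar v)$, and divide $g,V,p,m$ by $Ft_*,\ Ft_*,\ bFt_*,\ aFt_*$ respectively. System (1) becomes

$$\dot g=u-vm,\qquad \dot p=(v+1)m,\qquad \dot m=(v+\mu)m,\qquad V=V_0+t,\tag{2}$$

where $\mu=b\bar\mu/(a\bar v)\in[0,1)$ and

$$v=\frac cy,\qquad y=kV+p,\qquad c=c(V,g)=\Big(\frac1{\alpha V}+\frac1{\beta g}\Big)^{-1}.$$

The kinetic constants correspond to arbitrary $\alpha,\beta,k>0$, and now $\rho=\min\{1/\mu,1+T\}$. The function $c$ is concave and nondecreasing, with $c(V,0)=0$, $\partial_gc\le\beta$ and $\partial_Vc\le c/V$.

Define

$$s(t)=\int_0^tvm,\qquad M(t)=\int_0^tm,\qquad \ell(t)=g_0+\min\{t,\bar u\}.$$

Then

$$m=m_0+s+\mu M,\qquad p=p_0+s+M,\qquad 0\le g\le\ell-s,\qquad \hat g=\ell-\hat s.\tag{3}$$

In particular, at any given time,

$$s\ge\hat s\ \Rightarrow\ c\le\hat c,\qquad\qquad s\ge\hat s\ \text{ and }\ p\ge\hat p\ \Rightarrow\ v\le\hat v.\tag{4}$$

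Since $m$ is nondecreasing and $\mu M\le m-m_0$, identities (3) also give, for $t\le T$,

$$m-m_0\le p-p_0-(1-\mu)m_0t\le\rho\,(m-m_0),\tag{5}$$

$$\mu(p-p_0)\le m-m_0\le p-p_0\le\min\{\rho,1+t\}\,m.\tag{6}$$

These relations yield a first bound.

**Proposition 1.** *For every strain and every $T$, one has $R\le\max\{1,\rho\}$.*

*Proof.* Suppose first that $a\bar v\le b\bar\mu$. In the original units, with $U=\int_0^tu$ and $M=\int_0^tm$,

$$m=m_0+\frac ab(p-p_0)+\Big(\bar\mu-\frac{a\bar v}b\Big)M,\qquad g=g_0+FU-\frac{p-p_0-\bar vM}{b}.$$

Extend $v_g$ by zero for $g<0$. Then $(p,M)$ solves a locally Lipschitz planar system on $\{p\ge p_0,\ M\ge0\}$. In this system $\dot p$ is nondecreasing in $M$ and $U$, and $\dot M$ is nondecreasing in $p$. Since $U\le\hat U$, the comparison principle for cooperative systems [1] gives $p\le\hat p$.

Now let $1<\rho<\infty$ and set $f=m-m_0-\rho(\hat m-m_0)$, so that $m-\rho\hat m\le f$. Consider a time at which $f>0$. By (5), $p>\hat p$ at that time. Hence (3) and (4) give

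$$f\le\mu\int_0^tf^+\quad\text{if }s\le\hat s,\qquad\qquad \dot f\le(\hat v+\mu)f\quad\text{if }s>\hat s.\tag{7}$$

Integrating from the last time at which $f\le0$ or $s\le\hat s$, we get $f^+(t)\le C\int_0^tf^+$. By Gronwall's lemma, $f\le0$. Therefore $M\le\rho\hat M$, and $p=p_0+(m-m_0)+(1-\mu)M\le\rho\hat p$. ∎

## 3 Analysis of the price of early feeding

The asymptotic behavior of $R$ is governed by the equation $\Phi\Phi''=x\Phi'$. In the variables $\xi=x\Phi'/\Phi$ and $\zeta=x^2/\Phi$, with time $\log x$, it becomes the Lotka–Volterra system

$$\dot\xi=\xi(1+\zeta-\xi),\qquad\dot\zeta=\zeta(2-\xi).\tag{8}$$

The point $(1,0)$ is a saddle with eigenvalues $\pm1$, and $(2,1)$ is a focus with eigenvalues $-1\pm i$. Let $\Gamma$ be the unstable branch of the saddle lying in $\zeta>0$, parametrized so that $\zeta/x\to1$ as $x\to0$.

Volterra's classical function $\xi-2\log\xi+\zeta-\log\zeta$ has derivative $-(\xi-2)^2$ along (8). By LaSalle's principle $\Gamma$ tends to the focus, so it meets the line $\xi=2$. Let $(2,\zeta_*)$ be the first intersection, reached at $x=x_*$. At this point $\dot\xi=2(\zeta_*-1)\ge0$, and the point is not an equilibrium. Hence $\zeta_*>1$. Define

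$$\kappa=\zeta_*/4 .$$

Numerical integration gives $\zeta_*\approx1.06$. This value is not used in the proofs.

**Theorem 1.** *Consider system (1) with $a,b>0$ and $\bar\mu,\bar v\ge0$, and let $T\in(0,\infty]$.*

*(i) $R=1$ if and only if $a\bar v\le b\bar\mu$. Otherwise $1<R\le\rho$.*

*(ii) As $\rho\to\infty$ through finite values, uniformly with respect to the strain and to $T$,*
$$R=(\kappa+o(1))\log\rho .$$
*If $\rho=\infty$, then $R=\infty$.*

For example, let $\bar\mu=0<\bar v$. This is the Luedeking–Piret law of product formation [5], with no growth in the absence of substrate. For every such strain, $R\sim\kappa\log T$ as $T\to\infty$.

The mechanism is as follows. When inhibition is strong and $v$ is small, the biomass gained from uptake is about $c\,d\log p$. Each doubling of ethanol therefore brings an amount of biomass proportional to $c$, and $c$ grows with the volume. The early feed uses up of order $\log\rho$ doublings while $c$ is still small.

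### 3.1 Delayed feeding

In this section $\rho>1$, and we compare the early feed with a single late pulse. Fix $0<t_0\le\tau<t_1$ and positive values of $p,m$ at time $t_0$. Let $(p_\tau,m_\tau)$ be the solution of

$$\dot p=(w+1)m,\qquad\dot m=(w+\mu)m,\qquad w=\frac tp\,\mathbf 1_{\{t>\tau\}}.\tag{9}$$

**Lemma 1.** *If $t_1-t_0\le T$, then $R\ge p_\tau(t_1)/p_{t_0}(t_1)$.*

*Proof.* Run (2) on $[t_0,t_1]$ with $V=t$ and no initial glucose. Take $\alpha=\varepsilon$, $\beta=1$, $k=\varepsilon^2$, $\bar u=t_1-\tau$, and multiply the given initial values of $p,m$ by $\varepsilon$. Then $(p/\varepsilon,m/\varepsilon)$ solves (9) with $w$ replaced by

$$v=\frac{(1/t+\varepsilon/g)^{-1}}{\varepsilon t+p/\varepsilon}.$$

This rate is bounded uniformly in $\varepsilon$, so $s=O(\varepsilon)$. Under the early feed, $g$ has a positive limit at every $t>t_0$ as $\varepsilon\to0$. Under $u=\mathbf 1_{[\tau,t_1]}$, it vanishes up to time $\tau$ and has a positive limit afterwards. By dominated convergence and Gronwall's lemma, the two values of $p(t_1)/\varepsilon$ tend to $p_{t_0}(t_1)$ and $p_\tau(t_1)$. ∎

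**Proposition 2.** *If $\rho>1$, then $R>1$.*

*Proof.* For small $\varepsilon>0$, consider (9) with

$$\tau=t_0=\varepsilon\exp(-\varepsilon^{-2}),\qquad p(t_0)=\varepsilon t_0,\qquad m(t_0)=\varepsilon^2.$$

Set $r=m/p$ and $d=1-\mu>0$. Let $(\delta p,\delta m)$ solve the linearized system

$$\dot{\delta p}=-wr\,\delta p+(w+1)\delta m,\qquad \dot{\delta m}=-wr\,\delta p+(w+\mu)\delta m,$$

with value $(1,1)$ at $t_0$. The right derivative of $\tau\mapsto p_\tau(t_1)$ at $t_0$ is a negative multiple of $\delta p(t_1)$. By Lemma 1, it suffices to show that $\delta p$ takes a negative value before time $2\sqrt\varepsilon$.

We have $\varepsilon^2\le m\le\varepsilon^2+p$ and $\frac{d}{dt}p^2\ge2\varepsilon^2t$. Thus $p\ge\varepsilon t$ and $r\le1+\varepsilon/t$. It follows that $\dot p=tr+m\le t+2\varepsilon+p$, whence $p\le4t(t+\varepsilon)$ for $t\le1/2$. Consequently,

$$\int_{t_0}^\varepsilon r\ge\int_{t_0}^\varepsilon\frac{\varepsilon\,dt}{8t}=\frac1{8\varepsilon},\qquad\text{and}\qquad r\le2,\quad w\ge\frac1{8t}\quad\text{on }[\varepsilon,\sqrt\varepsilon].$$

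As long as $\delta p>0$, the function $P=r(1-\delta m/\delta p)$ satisfies

$$\dot P=r(d-P)-2dP+\frac{w+1}{r}P^2,\qquad P(t_0)=0,$$

and so it is nonnegative.

Suppose that $\delta p>0$ on all of $[t_0,\sqrt\varepsilon]$. Where $P\le d/2$ we have $\dot P\ge rd/2-1$. Hence, for small $\varepsilon$, $P$ reaches $d/2$ before time $\varepsilon$, and $P\ge d/3$ on $[\varepsilon,\sqrt\varepsilon]$. On this interval the derivative of $1/P$ is at most

$$\frac{r+2d}{P}-\frac wr\le\frac{12}d-\frac1{16t}.$$

Integration makes $1/P(\sqrt\varepsilon)$ negative for small $\varepsilon$, a contradiction.

So $\delta p$ has a first zero in $(t_0,\sqrt\varepsilon]$. Before it, $\delta m\le\delta p$ because $P\ge0$. The two functions cannot vanish together, so $\delta m<0$ at the zero. Thus $\dot{\delta p}<0$ there, and $\delta p$ changes sign. ∎

**Proposition 3.** *$R\ge(\kappa-o(1))\log\rho$ as $\rho\to\infty$.*

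*Proof.* Set $L=\log\rho$ and $A=\rho/L$, so that $\mu A\le1/L$. In Lemma 1 take

$$t_0=A/L,\qquad t_1=x_*A,\qquad p(t_0)=t_0,\qquad m(t_0)=1.$$

For large $\rho$ we have $t_1\le\rho-1\le T$.

*Step 1: the start of the feed.* Let $\tau$ be either $t_0$ or $t_1/2$. In both cases $\log\tau\sim L$, $1\le m(\tau)\le2$ and $\tau\le p(\tau)\le2\tau$. For $t>\tau$,

$$\frac{\tau}{\tau+p}\le\frac{dm}{dp}\le\frac t{t+p}+\mu.\tag{10}$$

While $p\le5\tau$ we have $\dot m\ge m/5$ and $m\le2+5\tau$, so this phase lasts $O(L)$. Afterwards (10) gives $m\ge\tau\log2$. Hence $p$ reaches $\tau^2/L$ at a time $\tau'=(1+O(1/L))\tau$. Integrating both bounds in (10), we obtain

$$m(\tau')\sim\tau L.$$

For $\tau=t_1/2$ this gives

$$p_{t_1/2}(t_1)\ge(t_1-\tau')\,m(\tau')=\Big(\frac14-o(1)\Big)t_1^2L.\tag{11}$$

*Step 2: the early feed follows $\Gamma$.* For $\tau=t_0$, set $\Phi_\rho(x)=p(Ax)/A^2$ and $\Psi_\rho(x)=m(Ax)/A$. At $x_1=\tau'/A\sim1/L$ we have $\Phi_\rho=L^{-3}$ and $\Psi_\rho\to1$. On $[x_1,x_*]$,

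$$\Phi_\rho'=(1+w)\Psi_\rho,\qquad\Psi_\rho'=\Big(\frac x{\Phi_\rho}+\mu A\Big)\Psi_\rho,\qquad 0\le w\le\frac{x_*L^3}{A}\to0.$$

Since $\Phi_\rho\ge L^{-3}+(x-x_1)/2$, we have

$$\frac{x}{\Phi_\rho}\le2+\frac{x_1}{L^{-3}+(x-x_1)/2}.$$

The last term has integral $O(L^{-1}\log L)$. Thus $1-o(1)\le\Psi_\rho\le\exp(2x+o(1))$.

By Ascoli's theorem the family $\Phi_\rho$ is precompact locally on $(0,x_*]$. Every limit solves $\Phi\Phi''=x\Phi'$ with $\Phi(0^+)=0$ and $\Phi'(0^+)=1$. The corresponding solution of (8) tends to $(1,0)$ as $x\to0$, with $\zeta/x\to1$, so it is $\Gamma$. Therefore $p_{t_0}(t_1)\sim t_1^2/\zeta_*$. Together with (11) and Lemma 1, this proves the claim. ∎

### 3.2 Arbitrary feeding

We now show that no control does asymptotically better than the late pulse. A large loss will force the early feed to follow a member of an explicit family of equations, which we study first.

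**Lemma 2.** *Let $\theta\in(0,1]$, $\nu\ge0$ and $h(x)=x/(\theta+(1-\theta)x)$. Let $Y$ be continuous and convex on $[0,\infty)$ with $Y(0)=0$. Suppose that on $(0,\infty)$ it is a positive $C^2$ solution of*

$$Y''=\Big(\frac hY+\nu\Big)Y'.\tag{12}$$

*Then $\Sigma(x)=Y(x)-\nu\int_0^xY$ is positive and satisfies $\Sigma(x)\ge(x-1)/\kappa$ for every $x>0$.*

*Proof.* *Step 1: removing $\nu$.* Since $Y$ is convex and $h$ is concave,

$$\Sigma''=hY'/Y\ge h/x\ge h'.$$

As $\Sigma'(0^+)\ge0$, we get $Y'-\nu Y=\Sigma'\ge h$. In particular $\Sigma>0$. Also $YY''=(h+\nu Y)Y'\le Y'^2$, so $Y'/Y$ is nonincreasing and $Y\ge(Y'/Y)\int_0^xY$. This implies $\Sigma'\le(Y'/Y)\Sigma$, and therefore

$$\Sigma''\ge h\,\Sigma'/\Sigma .$$

*Step 2: removing $\theta$.* Put $\sigma=(1-\theta)/\theta$, so that $\theta h=x/(1+\sigma x)$. Change variables by

$$x=z+\sigma z^2/4,\qquad S(z)=\theta\,\Sigma(x).$$

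Then $dx/dz=1+\sigma z/2=\sqrt{1+\sigma x}$. The inequality $\Sigma''\ge h/x$ gives $S''\ge1$, whence $S\ge z^2/2$. The last inequality of Step 1 gives

$$\frac{S''}{S'}\ge\frac zS+\frac{\sigma}{4+2\sigma z}\Big(2-\frac{z^2}S\Big)\ge\frac zS .$$

Hence $\xi=zS'/S$ and $\zeta=z^2/S$, as functions of $\log z\in\mathbb R$, satisfy

$$\dot\xi\ge\xi(1+\zeta-\xi),\qquad\dot\zeta=\zeta(2-\xi),\qquad\xi\ge1,\qquad0<\zeta\le2.$$

*Step 3: $\zeta\le\zeta_*$.* Suppose that $\zeta>\zeta_*$ at some time. We claim that the curve has a point with $\zeta>\zeta_*$ and $\xi<2$. Otherwise $\zeta>\zeta_*$ at all earlier times. The derivative of $\log(\xi/\zeta)$ would then be at least $\zeta_*-1>0$ on a left half-line, which contradicts $\xi/\zeta\ge1/2$.

Follow the curve backwards from such a point. While $\zeta\ge\zeta_*$, both coordinates decrease, so the curve reaches the level $\zeta_*$ with $\xi<2$. As long as $\xi<2$, it is a graph $\xi(\zeta)$ with

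$$\frac{d\xi}{d\zeta}\ge Q(\xi,\zeta):=\frac{\xi(1+\zeta-\xi)}{\zeta(2-\xi)}.$$

The part of $\Gamma$ before $x_*$ is a graph $\Xi(\zeta)<2$ over $(0,\zeta_*)$. It satisfies $\Xi'=Q(\Xi,\zeta)$, $\Xi(0^+)=1$ and $\Xi(\zeta_*^-)=2$. Thus $\xi<\Xi$ just below the level $\zeta_*$. By scalar comparison this inequality persists as $\zeta$ decreases, so the graph $\xi(\zeta)$ extends to all of $(0,\zeta_*)$.

For $\zeta\le1/2$ and $1\le\xi<2$,

$$\partial_\xi Q=\frac1\zeta\Big(1-\frac{2(1-\zeta)}{(2-\xi)^2}\Big)\le0.$$

So the positive function $\Xi-\xi$ is nonincreasing on $(0,1/2]$. This is impossible, because $1\le\xi<\Xi\to1$ as $\zeta\to0$.

We conclude that $\Sigma\ge z^2/(\theta\zeta_*)$. Since $z^2/\theta-4(x-1)=(z-2)^2$, the lemma follows. ∎

**Proposition 4.** *$R\le(\kappa+o(1))\log\rho$ as $\rho\to\infty$.*

*Proof.* Consider any sequence of strains, bounds $T$, experiments and admissible controls such that

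$$L=\log\rho\to\infty,\qquad p(t_f)\ge\tfrac14L\,\hat p(t_f).$$

Since $\kappa>1/4$, it suffices to prove that $p(t_f)\le(\kappa+o(1))L\,\hat p(t_f)$ along a subsequence. We omit the index of the sequence. All estimates hold for large indices, with constants independent of the index.

The proof has six steps. Steps 1 and 2 describe the last time at which the two trajectories hold the same amount of ethanol. Steps 3 and 4 identify the limit of the early feed on that time scale. Steps 5 and 6 estimate the two final productions.

*Step 1: the last crossing.* Let $\tau$ be the last time in $[0,t_f]$ at which $p=\hat p$. Then $p\ge\hat p$ on $[\tau,t_f]$. Set $\lambda=\max\{2,m(\tau)/\hat m(\tau)\}$. We claim that

$$m\le\lambda\hat m,\qquad p\le\lambda\hat p\qquad\text{on }[\tau,t_f].\tag{13}$$

By (3), $M(\tau)\le\hat s(\tau)+\hat M(\tau)$. Let $f=m-\lambda\hat m$. Where $s\le\hat s$,

$$m\le m_0+2\hat s+\mu\hat M(\tau)+\mu\int_\tau^tm\le\lambda\hat m+\mu\int_\tau^tf .$$

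Where $s>\hat s$, (4) gives $\dot f\le(\hat v+\mu)f$. This is (7) with initial time $\tau$, so $f\le0$.

Next, $p\le p_0+2\hat s+\lambda\hat M\le\lambda\hat p$ where $s\le\hat s$, and $\dot p\le\lambda\dot{\hat p}$ where $s>\hat s$. This proves (13). In particular $\lambda\ge L/4$, so $\lambda=m(\tau)/\hat m(\tau)$ and $\tau>0$.

*Step 2: estimates at the crossing.* The function $\bar c(t)=c(V(t),\ell(t))$ is concave and nondecreasing, and it dominates both $c$ and $\hat c$. Set

$$\gamma=\bar c(\tau),\qquad n=\hat m(\tau),\qquad\Delta=\hat p(\tau)-p_0,\qquad B=kV(\tau)+p_0 .$$

We prove that

$$\frac\gamma8\le n\le5\gamma,\qquad\lambda=O(L),\qquad m(\tau)\le\gamma(L+10),\tag{14}$$

$$B\le\rho^{-1/30}\Delta,\qquad\hat M(\tau)\sim\Delta\asymp\gamma\tau,\qquad\mu\tau=O(1),\qquad\tau\to\infty.\tag{15}$$

By (6), $\mu M(\tau)\le\mu\Delta\le n-m_0$. Hence

$$(\lambda-1)n\le s(\tau)\le\Delta\le\min\{\rho,1+\tau\}\,n.\tag{16}$$

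It follows that $\tau\to\infty$, $n=o(\Delta)$, $\hat M(\tau)\sim\Delta$ and $n=o(\ell(\tau))$. Moreover $s(\tau/2)\le m(\tau/2)\le2M(\tau)/\tau\le3n$.

On $[\tau/2,\tau]$ we have $\dot s\le\gamma\dot p/y$ and $y\ge B/2+p-p_0$. Therefore

$$(\lambda-4)n\le s(\tau)-s(\tau/2)\le\gamma\log(1+2\Delta/B).\tag{17}$$

On the same interval, concavity gives $\hat c\ge(1-\hat s/\ell)\,\bar c\ge\gamma/3$. Also $\hat y\le B+\Delta$ and $\hat M(\tau/2)\le\hat M(\tau)/2$. Thus

$$n\ge\hat s(\tau)\ge\frac{\gamma\Delta}{7(B+\Delta)}.\tag{18}$$

Combining (17) and (18), we get

$$\frac{\lambda-4}7\le\Big(1+\frac B\Delta\Big)\log\Big(1+\frac{2\Delta}B\Big)\le2+\log\Big(1+\frac{2\Delta}B\Big).$$

Since $\lambda\ge L/4$, this gives $B\le\rho^{-1/30}\Delta$. Then (18) gives $n\ge\gamma/8$.

On $[0,\tau]$,

$$\dot s=\frac{c\,\dot p}{c+y}\le\frac{\gamma\,\dot p}{\gamma+p-p_0}.\tag{19}$$

With (16) this yields $(\lambda-1)n\le\gamma\log(1+\rho n/\gamma)\le\gamma L+n$. Hence $(\lambda-2)n\le\gamma L$, and (14) follows. So does $\Delta=O(\gamma\tau)$, by (16).

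It remains to bound $\gamma\tau/\Delta$ and $\mu\tau$. On $[\tau/2,\tau]$,

$$\dot{\hat s}\ge\frac\gamma3\,\frac{\dot{\hat M}}{B+n+\hat M}.$$

Since $\hat s(\tau)\le5\gamma$ and $B+n=o(\hat M(\tau))$, integration gives $\hat M(\tau)=O(\hat M(\tau/2))$. On the other hand, the relative growth rate of $\hat m$ on this interval is at least $r=\mu+\gamma/(3(B+\Delta))$. Thus

$$\hat M(\tau)\ge\frac\tau4\,\hat m(3\tau/4)\ge\frac12\,e^{r\tau/4}\hat M(\tau/2).$$

Hence $r\tau=O(1)$, which completes (15).

*Step 3: the limit of the early feed.* For $t\ge\tau$, concavity of $\bar c$ and convexity of $\hat M$ give

$$\hat v(t)\le\frac{\bar c(t)}{\hat M(t)}\le\frac{\gamma}{\hat M(\tau)}=O(1/\tau).\tag{20}$$

So $\hat m(\tau x)/\gamma$ is bounded for $x$ in bounded sets. Passing to a subsequence, we may assume that

$$\mu\tau\to\nu,\qquad\frac{\hat M(\tau x)}{\gamma\tau}\to Y(x),\qquad\frac{\bar c(\tau x)}\gamma\to h(x),$$

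locally uniformly on $[0,\infty)$ for $Y$ and on $(0,\infty)$ for $h$. The function $Y$ is convex and nondecreasing, with $Y(0)=0<Y(1)$. The function $h$ is nondecreasing, with $h(x)\ge\min\{x,1\}$.

On compact subsets of $(0,\infty)$ we have $\hat s(\tau x)=O(\gamma)=o(\ell(\tau x))$. With (15), this gives $\hat c(\tau x)/\gamma\to h$ and $\hat y(\tau x)/(\gamma\tau)\to Y$.

Write $\{Y>0\}=(x_0,\infty)$. On this interval we can pass to the limit in the equation for $\hat m$. We find that $\hat m(\tau x)/\gamma\to Y'(x)>0$ and that $Y$ solves (12). In particular,

$$\int_{x_0}^1h\,d\log Y\le Y'(1)<\infty.$$

Since $Y(x_0)=0$, this forces $h(x_0^+)=0$. Hence $x_0=0$ and $h(0^+)=0$.

*Step 4: the form of $h$.* We first show that $\beta\tau/\gamma\to\infty$. Suppose instead that $\beta\tau\le C\gamma$ along a subsequence.

By (14) and (17), $s$ increases by at least $\gamma(L/32-1/2)$ on $[\tau/2,\tau]$. The times at which $y\ge\gamma\tau/L$ contribute $O(\gamma\log L)$, because $\dot s\le\gamma\dot y/y$ and $y(\tau)=O(\gamma\tau)$. The times at which $c\le\gamma/40$ contribute at most $\gamma(L+O(1))/40$, by the computation in (19). So there is $t_1\in[\tau/2,\tau]$ with

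$$c(t_1)\ge\gamma/40,\qquad y(t_1)\le\gamma\tau/L.$$

On $[\tau/4,\tau]$ we have $\dot c\le\beta+c/V\le(C+4)\gamma/\tau$. Hence $c\ge\gamma/80$ on $[t_1-2\eta\tau,t_1]$, for some fixed $\eta\in(0,1/8]$. On this interval $v\ge L/(80\tau)$. At $t_2=t_1-\eta\tau$ we therefore have

$$m(t_2)\le\rho^{-\eta/80}\,m(\tau)=o(\gamma).$$

By (6), $c=yv\le\big(B+(1+\tau)m\big)\dot m/m$ on $[0,\tau]$. Integrate this over $[t_2-\eta\tau,t_2]$. For any fixed $x\in(0,1/4]$ we obtain

$$\frac{\eta}{80}\,\gamma\tau\le B\log\frac{\gamma}{m(x\tau)}+o(\gamma\tau).\tag{21}$$

We now bound $m(x\tau)$ from below. Let $t_3$ be the last time in $[0,x\tau]$ at which $s\ge\hat s$ or $p\ge\hat p$. In the first case, $\hat m\le e^{\mu\tau}(m_0+\hat s)\le e^{\mu\tau}m$ at $t_3$. In the second, (6) gives $\hat m\le m_0+p-p_0\le(1+\rho)m$ at $t_3$. In both cases $\hat m(t_3)\le2\rho\,m(t_3)$.

On $(t_3,x\tau]$ we have $\hat g-g\le t$ and $\hat y\ge y\ge Bt/\tau$. Hence $\hat v-v\le\beta t/y\le\beta\tau/B$. By (15),

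$$B\log\frac{\hat m(x\tau)}{m(x\tau)}\le B\log(2\rho)+x\beta\tau^2\le(Cx+o(1))\,\gamma\tau .$$

Since $\hat m(x\tau)/\gamma\to Y'(x)>0$, comparison with (21) gives $\eta/80\le Cx$. This is false for small $x$. So $\beta\tau/\gamma\to\infty$.

By the definition of $c$,

$$\frac{\gamma}{\bar c(\tau x)}=\frac{\gamma}{\alpha V(\tau)}\cdot\frac{V(\tau)}{V(\tau x)}+\frac{\gamma}{\beta\ell(\tau)}\cdot\frac{\ell(\tau)}{\ell(\tau x)}.$$

The two leading factors have sum $1$. Along a subsequence they tend to $\theta$ and $1-\theta$, and $V(\tau x)/V(\tau)\to1-\omega+\omega x$ for some $\omega\in[0,1]$.

If $\theta<1$, then $\ell(\tau)=O(\gamma/\beta)=o(\tau)$. Thus $\bar u=o(\tau)$, and eventually $\ell(\tau x)=\ell(\tau)$. If $\theta=1$, the second summand tends to zero, because $\ell(\tau)/\ell(\tau x)\le\max\{1,1/x\}$. In both cases

$$\frac1{h(x)}=\frac{\theta}{1-\omega+\omega x}+1-\theta.$$

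Since $h(0^+)=0$, we must have $\theta>0$ and $\omega=1$. So $h$ and $Y$ satisfy the hypotheses of Lemma 2.

*Step 5: production under the early feed.* The function

$$\hat N(t)=\hat M(t)-\mu\int_0^t\hat M=\int_0^t(m_0+\hat s)$$

is convex and vanishes at $0$. Moreover $\hat N(\tau x)/(\gamma\tau)\to\Sigma(x)$ locally uniformly.

Fix $A>1$. By Lemma 2, $\hat N(t)\ge(1/\kappa-o(1))\gamma(t-\tau)$ on $[\tau,A\tau]$. For $t\ge A\tau$, convexity gives $\hat N(t)\ge(1-1/A)(1/\kappa-o(1))\gamma t$. As $A$ is arbitrary,

$$\hat N(t)\ge(1/\kappa-o(1))\,\gamma\,(t-\tau)^+,$$

with $o(1)$ uniform in $t\ge0$.

Set $K(t)=\int_0^te^{\mu t'}dt'$. From $\hat M(t)=\hat N(t)+\mu\int_0^te^{\mu(t-t')}\hat N(t')\,dt'$ we deduce

$$\hat p(t_f)\ge\hat M(t_f)\ge(1/\kappa-o(1))\,\gamma\,K(t_f-\tau).\tag{22}$$

*Step 6: production after the crossing.* We claim that

$$s(t)-s(\tau)\le O(\gamma\log L)+4\hat s(t)\qquad\text{on }[\tau,t_f].\tag{23}$$

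For $t\le2\tau$ we have $\dot s\le2\gamma\dot p/p$. By (13), (14) and Step 3,

$$s(t)-s(\tau)\le2\gamma\log\frac{\lambda\,\hat p(2\tau)}{\hat p(\tau)}=O(\gamma\log L).$$

It therefore suffices to show that $\dot s\le4\dot{\hat s}$ at every $t\ge2\tau$ with $s(t)>\hat s(t)$.

Let $(t',t]$ be the largest interval in $(\tau,t]$ ending at $t$ on which $s>\hat s$. By (4), the ratio $q=m/\hat m$ is nonincreasing there, so

$$M(t)-M(t')\ge q(t)\big(\hat M(t)-\hat M(t')\big).$$

If $t'=\tau$, then $\hat M(t')\le\hat M(t)/2$, and we get $M(t)\ge q(t)\hat M(t)/2$. If $t'>\tau$, then $s(t')=\hat s(t')$, and (3) gives $q(t)\le q(t')\le\max\{1,M(t')/\hat M(t')\}$. In this case either $q(t)\le1$ or $M(t)\ge q(t)\hat M(t)$. In all cases, at time $t$,

$$y\ge\max\{M,\hat M\}\ge q\hat M/2.$$

On the other hand, $kV+p_0\le Bt/\tau=o(\hat M)$ by (15), and $\hat s\le n+O(1/\tau)\hat M=o(\hat M)$ by (20). Both estimates are uniform in $t\ge\tau$, so $\hat y\le2\hat M$. Using (4) once more,

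$$\dot s=\frac{cm}y\le\frac{2\hat c\hat m}{\hat M}\le4\dot{\hat s}.$$

This proves (23).

For $t\ge\tau$, (3) gives $\dot M=m(\tau)+\big(s-s(\tau)\big)+\mu\big(M-M(\tau)\big)$. Also $\int_\tau^te^{\mu(t-t')}\hat s(t')\,dt'\le\hat M(t)$. By (14) and (23),

$$M(t_f)-M(\tau)\le\gamma\big(L+O(\log L)\big)K(t_f-\tau)+4\hat M(t_f).$$

Finally, $p(\tau)=\hat p(\tau)$, and $\gamma\log L=O(\Delta)$ by (14) and (16). Hence

$$p(t_f)\le(1+o(1))\,\gamma L\,K(t_f-\tau)+O(\hat p(t_f)).$$

By (22), the right-hand side is at most $(\kappa+o(1))L\,\hat p(t_f)$. ∎

*Proof of Theorem 1.* Part (i) follows from Propositions 1 and 2, and the asymptotic formula in (ii) from Propositions 3 and 4. If $\rho=\infty$, then $\mu=0$ and $T=\infty$. Since $R$ is nondecreasing in $T$, Proposition 3 gives $R=\infty$. ∎

**Remark 1.** The productivity considered in [3] is $p(t_f)/\bar u$. All admissible controls in an experiment have the same $\bar u$, so Theorem 1 also describes the loss in productivity. Moreover, the production of a single pulse depends continuously on the data. Every loss factor below those obtained in Section 3.1 is therefore exceeded on a nonempty open set of experiments.

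## 4 Conclusions

In the single-input model of [3], the rule of feeding first and then waiting is optimal in all experiments exactly when $a\bar v\le b\bar\mu$. The boundary case $a\bar v=b\bar\mu$ is that of a product released in proportion to growth, which is the assumption of [2]. Any excess of $a\bar v$ over $b\bar\mu$ makes the rule fail in some experiment, even though the kinetics are increasing in the substrate. For large $\rho$ the worst loss factor is asymptotic to $\kappa\log\rho$, and a single pulse starting near the middle of the run attains it.

These are worst-case statements, and they assume the affine laws in (1) at all uptake rates. Our examples use strong inhibition and a large relative increase in volume. We do not claim a large loss for the parameters of [4]. The exact value of $R$ for finite $\rho>1$ remains open, as does its analogue for several substrates or for piecewise affine metabolic laws.

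## References

[1] D. Angeli and E. D. Sontag. Monotone control systems. *IEEE Trans. Automat. Control*, 48(10):1684–1698, 2003.

[2] T. Bayen and F. Mairet. Minimal time control of fed-batch bioreactor with product inhibition. *Bioprocess Biosyst. Eng.*, 36(10):1485–1496, 2013.

[3] R. Ghezzi and B. Piccoli. Optimal control of a multi-scale dynamic model for biofuel production. arXiv:1303.6688.

[4] J. L. Hjersted, M. A. Henson, and R. Mahadevan. Genome-scale analysis of *Saccharomyces cerevisiae* metabolism and ethanol production in fed-batch culture. *Biotechnol. Bioeng.*, 97(5):1190–1204, 2007.

[5] R. Luedeking and E. L. Piret. A kinetic study of the lactic acid fermentation. Batch process at controlled pH. *J. Biochem. Microbiol. Technol. Eng.*, 1(4):393–412, 1959.

[6] R. Mahadevan, J. S. Edwards, and F. J. Doyle III. Dynamic flux balance analysis of diauxic growth in *Escherichia coli*. *Biophys. J.*, 83(3):1331–1340, 2002.

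[7] J. Moreno. Optimal time control of bioreactors for the wastewater treatment. *Optimal Control Appl. Methods*, 20(3):145–164, 1999.

[8] A. Rapaport and D. Dochain. Minimal time control of fed-batch processes with growth functions having several maxima. *IEEE Trans. Automat. Control*, 56(11):2671–2676, 2011.

[9] I. Y. Smets, J. E. Claes, E. J. November, G. P. Bastin, and J. F. Van Impe. Optimal adaptive control of (bio)chemical reactors: past, present and future. *J. Process Control*, 14:795–805, 2004.
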